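\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}
\title{A $1/e$ Law for Private Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Pliable Index CODing (PICOD), each user must decode $t$ new messages, chosen by the sender, and must learn nothing about any other single message. Some collections of users admit no valid code. This paper asks how large a collection can be served when the error probability and the leakage rate are required to vanish.

Let a user hold each message independently with probability $p$. Over all library sizes and all codes, linear or not and of any length, the supremum of the probability that this user is served is shown to be
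$\max\{(1-p)^t,1/e\}+O(\log^2(2t)/t)$, uniformly in $p$. It equals $(1-p)^t$ whenever this quantity is at least $1/2$. Scalar linear codes come arbitrarily close to the main term, on a library that may be exponentially large in $t$. In particular, a feasible instance with $m$ messages has at most $2^{m-1}$ distinct users, which is tight for $t=1$. For fixed $p$ and $t$ and codes of length $o(m)$, the same bounds hold asymptotically when all side information sets have the same size $s\sim pm$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Pliable Index Coding (PICOD)}
In index coding~\cite{baryossef}, a sender broadcasts to users who already hold some of the messages and who have fixed requests. In PICOD, due to Brahma and Fragouli~\cite{brahma}, any $t$ new messages satisfy a user. This freedom allows very short codes. For example, for $t=1$, logarithmically many transmissions in the number of users suffice when each user holds each message independently with a fixed probability~\cite{song}.

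Pliability also lets the sender work without knowing who holds what. This oblivious setting goes back to~\cite{brahma}. When only the size of the side information sets is known, the optimal length is given in~\cite{lt_tight}. With independent side information, sending enough uncoded messages satisfies all but an arbitrarily small fraction of the users.

\paragraph{Private PICOD}
A content provider may also need to ensure that no user gets more than $t$ messages. Sasi and Rajan~\cite{sasi} studied this requirement for $t=1$ and circularly consecutive side information. Liu and Tuninetti~\cite{lt_private} formulated it information theoretically, and bounded the optimal length for circular shifts. Both papers met an obstacle that does not exist without privacy: two families of instances with an odd number of messages have no valid code of any length. Later work considers decentralized versions~\cite{lt_decentralized,padmanabhan}. For fixed requests, related privacy constraints are studied in~\cite{narayanan,liu_sadeghi}, and~\cite{narayanan} gives a necessary condition and a sufficient condition for feasibility.

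The infeasible instances of~\cite{sasi,lt_private} fail because of parity: users must be paired, and one is left over. They do not reveal whether privacy excludes only a few users or most of them, nor whether non-linear codes can serve more users than linear ones. To the best of our knowledge, no general bound on the number of users in a feasible instance was known.

\paragraph{Contributions and Paper Organization}
We bound the fraction of users that one private broadcast can serve, for independent side information with parameter $p$. The bounds coincide when $(1-p)^t\geq1/2$, and their gap vanishes uniformly in $p$ as $t$ grows. When $pt$ is large the answer tends to $1/e$. Thus about $63\%$ of the users cannot be served, however many transmissions are used. The converse holds for arbitrary codes, and the matching schemes are scalar linear.

The constant $1/e$ is familiar from slotted ALOHA~\cite{roberts}, which our scheme imitates, and from edge statistics in graphs~\cite{alon}. The closest mathematical precedent is a theorem of Fox, Kwan and Sauermann~\cite{fks}: a polynomial with non-negative coefficients and no constant term, evaluated at independent bits that are rarely $1$, takes any given non-zero value with probability at most $1/e+o(1)$. From that line of work we borrow the plan of fixing the variables that have no effect on their own, and applying an antichain bound to the rest. The difficulty here is that the number of new messages is not monotone in the side information. One more cached message may unlock many others, or it may be one that the user would have decoded anyway. We deal with this through a symmetry of mutual information and a second round of conditioning.

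Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:conclusion} lists what remains open. Three propositions are proved in the Appendix.

\section{System Model}
\label{sec:model}

We use the model of~\cite{lt_private}. The sender has $m$ independent messages $w_1,\dots,w_m$, each uniform on $\kappa$ bits. For $B\subseteq[m]$ let $W_B:=(w_j)_{j\in B}$, and write $B+j$ for $B\cup\{j\}$. A user is identified with its side information set $A\subseteq[m]$, so an instance is a family $\cA$ of subsets of $[m]$. All users receive a codeword $x$, which is a function of the messages and has at most $\kappa\ell$ bits.

A code is \emph{$\epsilon$-valid} for the private PICOD$(t)$ instance $\cA$ if every $A\in\cA$ has a set $D_A\subseteq[m]\setminus A$ of size $t$ such that $W_{D_A}$ can be decoded from $(x,W_A)$ with error probability at most $\epsilon$, and
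\begin{align}
H(w_j\mid x,W_A)\geq\kappa(1-\epsilon),\quad\forall j\notin A\cup D_A.
\label{eq:privacy}
\end{align}
The instance is \emph{feasible with length $\ell$} if for every $\epsilon>0$ there is an $\epsilon$-valid code for some $\kappa$. It is \emph{feasible} if this holds for some $\ell$. All the schemes below have $\epsilon=0$.

\subsection{Independent Side Information and Coverage}

A \emph{$p$-random} subset of a set contains each element independently with probability $p$. The probability that a $p$-random subset of $[m]$ belongs to $\cA$ is
\begin{align}
\PP_p(\cA):=\sum_{A\in\cA}p^{|A|}(1-p)^{m-|A|}.
\end{align}
The optimal \emph{coverage} is
\begin{align}
\eta^\star(p,t):=\sup\{\PP_p(\cA): m\in\mathbb{N},\ \cA\text{ feasible}\}.
\end{align}
It measures how large a feasible instance can be. It is also the best expected fraction of users that an oblivious sender can serve. A user counts as served only if both the decoding and the privacy conditions hold for it.

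\section{Main Result}
\label{sec:main}

\begin{thm}
\label{thm:main}
There is an absolute constant $c_0\geq1$ such that, with
\begin{align}
\gamma_t:=\min\Big\{\frac12,\ \frac1e+c_0\frac{\ln^2(2t)}{t}\Big\},
\end{align}
for all $p\in(0,1)$ and $t\geq1$ we have
\begin{align}
\max\Big\{(1-p)^t,\frac1e\Big\}\leq\eta^\star(p,t)\leq\max\{(1-p)^t,\gamma_t\}.
\label{eq:main}
\end{align}
Moreover, $\eta^\star(p,1)\geq2(e-1)/e^2>0.465$. Both lower bounds hold with scalar linear codes.
\end{thm}

For $p=1/2$ the coverage simply counts users. Adding a message that the code ignores doubles the size of a feasible instance. We therefore obtain the following.

\begin{cor}
\label{cor:count}
Let $n^\star(m,t)$ be the largest number of distinct users in a feasible private PICOD$(t)$ with $m$ messages. Then $n^\star(m,t)\leq\gamma_t2^m$, $n^\star(m,1)=2^{m-1}$, and
\[
\lim_{t\to\infty}\lim_{m\to\infty}\frac{n^\star(m,t)}{2^m}=\frac1e.
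\]
\end{cor}

In~\cite{sasi,lt_private} all users hold the same number $s$ of messages. The next result covers side information of a common size, for codes that are short compared with the library.

\begin{thm}
\label{thm:slice}
Fix $p\in(0,1)$ and $t\geq1$, and let $m\to\infty$ with $s/m\to p$. If $\cA_m$ is a family of $s$-subsets of $[m]$ that is feasible with length $o(m)$, then
\begin{align}
\limsup_{m\to\infty}\frac{|\cA_m|}{\binom ms}\leq\max\{(1-p)^t,\gamma_t\}.
\end{align}
Conversely, any fraction below $\max\{(1-p)^t,1/e\}$ is achieved for all large $m$ by a scalar linear code whose length does not depend on $m$.
\end{thm}

We comment on these results.

For $t=1$, the case of~\cite{sasi,lt_private}, a single uncoded message is optimal when $p\leq1/2$. When $p>1/2$ the coverage lies between $0.465$ and $0.5$, and two transmissions achieve the lower value.

For large $t$ the behavior changes near $pt=1$. Below this point, sending $t$ uncoded messages is asymptotically optimal. Above it, the coverage stays near $1/e$. Coding is then essential, because sending $k$ uncoded messages serves only a fraction $\Pr[\Bin(k,1-p)=t]=O(1/\sqrt{pt})$.

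The error term in $\gamma_t$ is optimal up to the logarithms. For $p=1/t$ we have $(1-p)^t<1/e$, whereas $t+1$ uncoded messages serve a fraction $(1+1/t)(1-1/t)^t=1/e+\Theta(1/t)$.

Finally, the converse uses only two properties, (L1) and (L2) below, which the closure operator of any matroid also has. Hence in every matroid, a $p$-random set spans exactly $t$ further elements with probability at most $\max\{(1-p)^t,\gamma_t\}$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

The schemes are in Section~\ref{sub:ach} and the converse is in Section~\ref{sub:conv}.

\subsection{Achievability}
\label{sub:ach}

\subsubsection{Coverage $(1-p)^t$}
Send $w_1,\dots,w_t$. This serves every user that holds none of them.

\subsubsection{Coverage $1/e$}
Split $m=kb$ messages into $k$ blocks of size $b>t$, and view each message as an element of $\mathbb{F}_{2^\kappa}$ with $2^\kappa\geq b$. For each block, send the $t$ linear combinations given by a $t\times b$ Vandermonde matrix. Any $t$ columns of this matrix are independent.

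A user that misses exactly $t$ messages of a block decodes them all. A user that misses more than $t$ learns nothing about any one of them, since $t$ other missing messages make the transmitted symbols uniform. Different blocks are independent. So a user is served if it misses exactly $t$ messages in one block and more than $t$ in all the others. This has probability $k\alpha(1-\beta)^{k-1}$, where
\begin{align*}
\alpha&:=\Pr[\Bin(b,1-p)=t],\\
\beta&:=\Pr[\Bin(b,1-p)\leq t].
\end{align*}
As $b\to\infty$ we have $\beta\to0$ and $\alpha/\beta\to1$. With $k=\lceil1/\beta\rceil$ the coverage tends to $1/e$.

\subsubsection{Case $t=1$}
For $p\leq1/2$ the first scheme suffices. For $p>1/2$, take two disjoint blocks of size $b=\lfloor1/(1-p)\rfloor\geq2$ and send the sum of each. A block yields one new message with probability $\alpha=b(1-p)p^{b-1}$, and otherwise reveals nothing about any single missing message. Since $1-p\in(\frac1{b+1},\frac1b]$ and $\alpha$ increases with $1-p$ on this interval,
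\[
\frac1e<\Big(\frac b{b+1}\Big)^b\leq\alpha\leq\Big(1-\frac1b\Big)^{b-1}\leq\frac12.
\]
The coverage is $2\alpha(1-\alpha)\geq2(e-1)/e^2$.

\subsection{Converse}
\label{sub:conv}

We first replace the code by a set operator that records which messages leak. We then split the probability space into cells of a simple form, and bound the coverage in each cell.

\subsubsection{The leakage operator}
Let $\cA$ be feasible with length $\ell$. Take $\epsilon$-valid codes with $\epsilon\to0$. Pass to a subsequence along which the sets $D_A$ are constant and all the limits
\[
f(B):=\lim\frac1\kappa I(x;W_B),\qquad B\subseteq[m],
\]
exist. Then $0\leq f\leq\ell$. For $j\notin B$, the independence of the messages gives
\[
\lambda_j(B):=f(B+j)-f(B)=\lim\frac1\kappa I(w_j;x,W_B).
\]
So $\lambda_j(B)$ lies in $[0,1]$ and is non-decreasing in $B$. For distinct $a,y\notin B$, expanding $f(B+a+y)$ in two ways gives
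\begin{align}
\lambda_y(B+a)-\lambda_y(B)=\lambda_a(B+y)-\lambda_a(B).
\label{eq:sym}
\end{align}
Define $\Lambda(B):=B\cup\{j\notin B:\lambda_j(B)>0\}$. Monotonicity and~\eqref{eq:sym} yield the following.
\begin{itemize}
\item[(L1)] $B\subseteq\Lambda(B)\subseteq\Lambda(B')$ whenever $B\subseteq B'$.
\item[(L2)] If $y\in\Lambda(B+a)\setminus\Lambda(B)$, then $a\in\Lambda(B+y)$.
\end{itemize}
A set $F$ is \emph{closed} if $\Lambda(F)=F$. By (L1), $[m]$ is closed and intersections of closed sets are closed. Because leakage may be partial, $\Lambda(B)$ need not be closed. We call $A$ \emph{$d$-exact} if $\Lambda(A)$ is closed and $|\Lambda(A)\setminus A|=d$.

From now on, call $A$ \emph{served} if $\lambda_j(A)=1$ for exactly $t$ indices $j\notin A$, and $\lambda_j(A)=0$ for the others. By Fano's inequality and~\eqref{eq:privacy}, every member of $\cA$ is served.

Every served set is $t$-exact. Indeed, let $D=\Lambda(A)\setminus A$. Then $f(A\cup D)=f(A)+t$, and for $j\notin A\cup D$,
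\[
f((A\cup D)+j)\leq f(A+j)+t=f(A\cup D).
\]
So $A\cup D$ is closed. It remains to bound the probability that a $p$-random set is $t$-exact.

\subsubsection{Splitting into cells}
Two indices are \emph{linked over $B$} if every closed set containing $B$ contains both or neither. This is an equivalence relation. By (L1) and (L2), every element of $\Lambda(B+a)\setminus\Lambda(B)$ is linked to $a$ over $B$.

\begin{prop}
\label{prop:expose}
Let $B_0,V\subseteq[m]$ be disjoint, and let $M\geq1$ be an integer. There is a deterministic procedure that adaptively asks whether elements of $V$ belong to an unknown set, with the following property. When it stops, let $B$ consist of $B_0$ and the elements found present, and let $R\subseteq V$ be the set of elements not queried. Then
\begin{enumerate}
\item $|\Lambda(B)|\leq|\Lambda(B_0)|+M|B\setminus B_0|$, and
\item the link class over $B$ of each $a\in R$ has more than $M$ elements.
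\end{enumerate}
\end{prop}

\begin{proof}
Start with $B=B_0$. While some unqueried $a\in V$ has $|\Lambda(B+a)\setminus\Lambda(B)|\leq M$, query the smallest such $a$, and add it to $B$ if it is present. Each addition enlarges $\Lambda(B)$ by at most $M$. At the end, for each $a\in R$, the set $\Lambda(B+a)\setminus\Lambda(B)$ has more than $M$ elements, all linked to $a$.
\end{proof}

Fix $0<\delta\leq\min\{p,1/2\}$. Generate the $p$-random set $A$ as the union of a $\frac{p-\delta}{1-\delta}$-random set $A^0$ and an independent $\delta$-random set. Let $F_0$ be the smallest closed set containing $A^0$, and let $Z:=F_0\setminus A^0$. Run Proposition~\ref{prop:expose} on $A$ with $B_0=F_0$, $V=[m]\setminus F_0$ and $M=1$.

A \emph{cell} is a value of $A^0$ together with the answers to these queries. It determines $Z$, $B$ and $R$. Given the cell, $T:=A\cap Z$ and $S:=A\cap R$ are independent $\delta$-random subsets of $Z$ and $R$. Proposition~\ref{prop:expose} gives $|\Lambda(B)|\leq|B|$, so the pair $(B,R)$ satisfies:
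\begin{itemize}
\item[(C)] $B$ is closed, $R\cap B=\emptyset$, and each $a\in R$ is linked over $B$ to some index $a^*\neq a$.
\end{itemize}

Suppose that $A$ is $t$-exact. The closed set $\Lambda(A)$ contains $A^0$, hence $F_0$, hence $A\cup F_0=B\cup S$. By (L1), $\Lambda(B\cup S)=\Lambda(A)$. So $B\cup S$ is $d$-exact with $d=t-|Z\setminus T|$. Let $q_d$ be the probability that $B\cup S$ is $d$-exact. Then $\sum_dq_d\leq1$ and
\begin{align}
\Pr[A\text{ is $t$-exact}\mid\text{cell}]\leq\sum_{d=0}^tq_d\Pr[|Z\setminus T|=t-d].
\label{eq:conv}
\end{align}

\subsubsection{The bound in one cell}
The next two propositions carry the main work. They are proved in Appendices~\ref{app:half} and~\ref{app:e}. In both, $(B,R)$ satisfies (C), and $S$ is a $\delta$-random subset of $R$.

\begin{prop}
\label{prop:half}
If $\delta\leq1/2$ and $d\geq1$, then $q_d\leq1/2$.
\end{prop}

\begin{prop}
\label{prop:e}
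There is an absolute constant $c_1$ such that, if $\delta\leq1/4$ and $1\leq d\leq1/\delta$, then
\[
q_d\leq\frac1e+c_1\delta\ln^2\frac1\delta.
\]
\end{prop}

We also need two facts on $N\sim\Bin(r,\delta)$ with $\delta\leq1/2$. First,
\begin{align}
\Pr[N\text{ odd}]&=\tfrac{1-(1-2\delta)^r}2\leq\tfrac12,\label{eq:odd}\\
\Pr[N\text{ even},N>0]&=\tfrac{1+(1-2\delta)^r}2-(1-\delta)^r\leq\tfrac12.\label{eq:even}
\end{align}
Second, $N$ is within total variation distance $\delta$ of a Poisson variable~\cite{barbour}, which takes each positive value with probability at most $1/e$. Thus
\begin{align}
\Pr[N=n]\leq\min\Big\{\frac12,\frac1e+\delta\Big\},\qquad n\geq1.
\label{eq:atom}
\end{align}

If $|Z|<t$, the term $d=0$ in~\eqref{eq:conv} vanishes, so the sum is at most $\max_{1\leq d\leq t}q_d$. If $|Z|\geq t$, the sum is at most $\max_{d\geq0}\Pr[|T|=|Z|-t+d]$. The value $|Z|-t+d$ is zero only if $|Z|=t$, and then its probability is $(1-\delta)^t$. Otherwise~\eqref{eq:atom} applies. So~\eqref{eq:conv} is always at most
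\begin{align}
\max\Big\{(1-\delta)^t,\ \min\Big\{\frac12,\frac1e+\delta\Big\},\ \max_{1\leq d\leq t}q_d\Big\}.
\label{eq:three}
\end{align}

Set $c_0=\max\{c_1,1\}$ and choose $\delta$ as follows.
\begin{itemize}
\item If $\gamma_t=1/2$, take $\delta=\min\{p,1/2\}$ and use Proposition~\ref{prop:half}.
\item If $\gamma_t<1/2$, then $t\geq8$. Take $\delta=\min\{p,1/t\}$ and use Proposition~\ref{prop:e}. Note that $\delta\ln^2(1/\delta)$ increases on $(0,1/8]$ and that $(1-1/t)^t<1/e$.
\end{itemize}
In both cases~\eqref{eq:three} shows that, for every cell,
\begin{align}
\Pr[A\text{ is $t$-exact}\mid\text{cell}]\leq\max\{(1-p)^t,\gamma_t\}.
\label{eq:cell}
\end{align}
Averaging over the cells proves Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:slice}}
\label{sec:proof2}

\subsection{Achievability}
Apply a scheme of Section~\ref{sub:ach} to a fixed number of messages and ignore the others. The restriction of a uniform $s$-set to these messages converges in distribution to a $p$-random set.

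\subsection{Converse}
Define $f$ and $\Lambda$ from $\cA_m$ as above. Let $\sigma_n$ be the fraction of the $n$-subsets of $[m]$ that are served. We must bound $\sigma_s$. The following fact, proved in Appendix~\ref{app:smooth}, shows that a short code does almost as well on slightly smaller sets.

\begin{prop}
\label{prop:smooth}
If $B$ is not served, then $B+a$ is served for at most $4\ell$ indices $a$.
\end{prop}

It follows that $\sigma_{n+1}\leq\sigma_n+4\ell/(m-n)$. Since $\ell=o(m)$, for every fixed $j\geq0$,
\begin{align}
\sigma_{s-j}\geq\sigma_s-o(1).
\label{eq:smooth}
\end{align}

Let $p_m=s/m$, and let $\PP$ be the joint law of $(A^0,A)$ in Section~\ref{sub:conv} for the parameter $p_m$. Fix positive integers $J$ and $K$. Let $\QQ$ have density proportional to
\[
\exp\big(-\big||A|-s+J^2\big|/J\big)
\]
with respect to $\PP$. We estimate $\QQ[A\text{ served}]$ from both sides.

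\subsubsection{Lower estimate}
Under $\QQ$, the set $A$ is uniform given its size. The ratio $\PP[|A|=s+j]/\PP[|A|=s]$ is at most $1$, and tends to $1$ for each fixed $j$. By dominated convergence, the $\QQ$-law of $|A|-s$ tends to the law on $\mathbb{Z}$ proportional to $e^{-|j+J^2|/J}$. This limit gives mass at most $e^{-J}$ to $j>0$. By~\eqref{eq:smooth},
\begin{align}
\QQ[A\text{ served}]\geq\sigma_s-e^{-J}-o(1).
\label{eq:low}
\end{align}

\subsubsection{Upper estimate}
Within a cell, only the elements of $Z\cup R$ are random. Changing one of them changes the density of $\QQ$ by a factor of at most $e^{1/J}$. If $|Z|+|R|\leq K$, then~\eqref{eq:cell} gives
\begin{align}
\QQ[A\text{ served}\mid\text{cell}]\leq e^{K/J}\max\{(1-p_m)^t,\gamma_t\}.
\label{eq:small}
\end{align}

Suppose instead that $|Z|+|R|>K$. Under $\QQ$, each element of $Z\cup R$ lies in $A$ with conditional probability in $[c,1-c]$, given the cell and all the other elements. Here $c>0$ depends only on $p$ and $t$, for large $m$.

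Choose at least $|R|/3$ disjoint pairs $(a,y)$ of distinct indices linked over $B$, with $a\in R$. This is possible: a link class with $j\geq2$ elements of $R$ supplies $\lfloor j/2\rfloor$ pairs, and a class with one element $a$ of $R$ supplies $(a,a^*)$. Since $B$ is closed, the pairs avoid $B$, and hence $Z$.

Consider the events $\{a\in A,\ y\notin A\}$ for these pairs, and $\{z\notin A\}$ for $z\in Z$. There are at least $K/3$ of them. They involve disjoint sets of indices, so each has conditional probability at least $c^2$ given the outcomes of the earlier ones. If $A$ is served, $\Lambda(A)$ is a closed set containing $B$. Each event that occurs then gives a different element of $\Lambda(A)\setminus A$. Therefore
\begin{align}
\QQ[A\text{ served}\mid\text{cell}]\leq\Pr[\Bin(\lceil K/3\rceil,c^2)\leq t].
\label{eq:large}
\end{align}

Combine~\eqref{eq:low}--\eqref{eq:large}, and let $m\to\infty$, then $J\to\infty$, then $K\to\infty$. This proves Theorem~\ref{thm:slice}.

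\section{Conclusion}
\label{sec:conclusion}

With independent side information and vanishing error and leakage rate, the optimal coverage of private PICOD$(t)$ is $\max\{(1-p)^t,1/e\}$ up to a term that vanishes as $t$ grows. In this limit non-linear codes serve no larger fraction of the users than scalar linear codes.

Several questions remain. For $t=1$ and $p>1/2$ we have not closed the gap between $0.465$ and $0.5$. For fixed $p$, our scheme approaches $1/e$ with a length and a library that are exponential in $t$, and we do not know whether this is necessary. We also do not know whether Theorem~\ref{thm:slice} holds without the restriction on the length, or whether the converse survives when $\epsilon$ stays fixed as the library grows.

\appendices

\section{Proof of Proposition~\ref{prop:half}}
\label{app:half}

We begin with observations that are also used in Appendix~\ref{app:e}. Call $U\subseteq R$ \emph{good} if $B\cup U$ is $d$-exact, and write $F(U):=\Lambda(B\cup U)$. The empty set is not good, because $B$ is closed and $d\geq1$.

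Let $U\subsetneq U'$ both be good, and put $Y:=F(U')\setminus F(U)$. Then the following hold.
\begin{itemize}
\item[(a)] $|Y|=|U'\setminus U|$, and $Y$ is a union of link classes over $B$. Indeed, $F(U)\subseteq F(U')$ are closed sets containing $B$, of sizes $|B|+|U|+d$ and $|B|+|U'|+d$.
\item[(b)] $Y$ meets $U'\setminus U$. Otherwise $B\cup U'\subseteq F(U)$, which would make $Y$ empty.
\item[(c)] Either $U'\setminus U$ contains one of the $d$ elements of $F(U)\setminus(B\cup U)$, or $a^*\in U'\setminus U$ for every $a\in U'\setminus U$. Indeed, if the first alternative fails then $U'\setminus U\subseteq Y$, and (a) gives equality.
\end{itemize}

Let $r=|R|$, and let $a_1,\dots,a_r$ be a uniformly random ordering of $R$. Write $S_n:=\{a_1,\dots,a_n\}$. We may take $S=S_N$, where $N\sim\Bin(r,\delta)$ is independent of the ordering. Let $\pi_n:=\Pr[N=n]$, and let $G_n$ be the event that $S_n$ is good.

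By (a), (b) and (C), the set $Y$ has at least two elements. Hence
\begin{align}
G_0=\emptyset,\qquad G_n\cap G_{n+1}=\emptyset.
\label{eq:adjacent}
\end{align}
Condition on the ordering. By~\eqref{eq:adjacent}, it suffices to show that $\sum_{n\in I}\pi_n\leq1/2$ for every $I\subseteq[r]$ without two consecutive integers.

The sequence $(\pi_n)$ is unimodal; fix a mode. Suppose that successive members $n<n'$ of $I$ satisfy $n'-n\geq3$. If the mode exceeds $n$, increase by one all members of $I$ that are at most $n$. Otherwise, decrease by one all members that are at least $n'$. This shrinks the gap, keeps $I$ inside $[r]$, and does not decrease the sum. Eventually all members of $I$ have the same parity, and~\eqref{eq:odd} or~\eqref{eq:even} completes the proof.

\section{Proof of Proposition~\ref{prop:e}}
\label{app:e}

We keep the notation of Appendix~\ref{app:half} and put $\mu:=r\delta$. Let $L\geq1$ be an absolute constant, fixed in the first case below, and let
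\[
M:=\lceil eL+\ln(1/\delta)\rceil.
\]

\subsection{Case $\mu\geq L$}
Let $n\leq r/2$, and condition on $a_1,\dots,a_n$ such that $G_n$ holds. By (c), the event $G_{n+2}$ requires that $a_{n+1}$ or $a_{n+2}$ lie in a given set of size $d$, or that $a_{n+2}=a_{n+1}^*$. Since $r\geq4$ and $d\leq1/\delta$, this has probability at most
\[
\frac{2d}{r-n}+\frac1{r-n-1}\leq\frac{8d}r\leq\frac8\mu.
\]
Put $g_n:=\Pr[G_n]$ for $0\leq n\leq r/2$, and $g_n:=0$ for all other integers $n$. Together with~\eqref{eq:adjacent}, we get
\begin{align}
g_n+g_{n-1}+g_{n-2}\leq1+8/\mu\qquad\text{for all }n.
\label{eq:renewal}
\end{align}

Let $\pi_{\max}:=\max_n\pi_n$. Unimodality gives $\sum_n(\pi_n-\pi_{n+j})_+\leq j\pi_{\max}$, and so
\[
\sum_n\pi_{n+j}g_n\geq\sum_n\pi_ng_n-j\pi_{\max},\qquad j=1,2.
\]
Multiplying~\eqref{eq:renewal} by $\pi_n$ and summing therefore yields
\[
3\sum_n\pi_ng_n\leq1+8/\mu+3\pi_{\max}.
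\]
Since $\delta\leq1/4$, Stirling's formula gives $\pi_{\max}=O(\mu^{-1/2})$, and Chebyshev's inequality gives $\Pr[N>r/2]\leq1/\mu$. Hence
\[
q_d\leq\sum_n\pi_ng_n+\Pr[N>r/2]\leq\frac13+O(\mu^{-1/2}),
\]
with an absolute implied constant. As $1/3<1/e$, we can fix $L$ so that $q_d\leq1/e$ whenever $\mu\geq L$.

\subsection{Case $\mu<L$ and $d<M^2$}
Let $\tau$ be the first $n$ for which $G_n$ holds, with $\tau=\infty$ if there is none. Then $\tau\geq1$, and $\tau$ is independent of $N$. By~\eqref{eq:atom},
\[
\Pr[N=\tau]\leq1/e+\delta.
\]
If $S$ is good and $N\neq\tau$, then $S_\tau\subsetneq S$ are both good, so one of the alternatives in (c) holds.

For the first alternative, condition on $\tau$, on $a_1,\dots,a_\tau$, and on a value $N>\tau$. Each remaining element of $R$ lies in $S$ with probability $(N-\tau)/(r-\tau)\leq N/r$. So this alternative has probability at most $d\,\mathbb{E}[N]/r=d\delta$.

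The second alternative implies that $S$ contains both $a$ and $a^*$ for some $a\in R$. This has probability at most $r\delta^2\leq L\delta$. Altogether,
\[
q_d\leq1/e+(1+M^2+L)\delta.
\]

\subsection{Case $\mu<L$ and $d\geq M^2$}
First note that
\begin{align}
\Pr[|S|\geq M]\leq\frac{L^M}{M!}=e^{-M}\frac{(eL)^M}{M!}\leq e^{eL-M}\leq\delta.
\label{eq:tail}
\end{align}
Run Proposition~\ref{prop:expose} on $S$ with $B_0=B$, $V=R$ and the parameter $M$. Condition on the answers, and call the resulting sets $B'$ and $R'$. Then $B\cup S=B'\cup S'$, where $S'$ is a $\delta$-random subset of $R'$. Let $\mathcal{G}$ be the family of all $U\subseteq R'$ such that
\[
B'\cup U\text{ is $d$-exact}\quad\text{and}\quad|B'\setminus B|+|U|<M.
\]

The empty set is not in $\mathcal{G}$. Indeed, if $|B'\setminus B|<M$, then since $B$ is closed, Proposition~\ref{prop:expose} gives
\[
|\Lambda(B')\setminus B'|\leq(M-1)|B'\setminus B|<M^2\leq d.
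\]

The family $\mathcal{G}$ is also an antichain. Suppose that $U\subsetneq U'$ both belong to it, and let $Y=\Lambda(B'\cup U')\setminus\Lambda(B'\cup U)$. The proofs of (a) and (b) do not use that $B$ is closed, so they apply with $B'$ in its place. Thus $Y$ has fewer than $M$ elements, and it contains the whole link class over $B'$ of some element of $R'$. This contradicts Proposition~\ref{prop:expose}.

The LYM inequality~\cite{lubell} states that an antichain of subsets of $R'$ satisfies $\sum_{U\in\mathcal{G}}\binom{|R'|}{|U|}^{-1}\leq1$. Hence, by~\eqref{eq:atom},
\[
\Pr[S'\in\mathcal{G}]=\sum_{U\in\mathcal{G}}\frac{\Pr[|S'|=|U|]}{\binom{|R'|}{|U|}}\leq\frac1e+\delta.
\]
Averaging over the answers and adding~\eqref{eq:tail} gives $q_d\leq1/e+2\delta$.

Since $M=O(\ln(1/\delta))$ for $\delta\leq1/4$, the three cases prove the proposition.

\section{Proof of Proposition~\ref{prop:smooth}}
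\label{app:smooth}

We may assume that $B+a_0$ is served for some $a_0$. The set $F:=\Lambda(B+a_0)$ is closed, and $t=f(F)-f(B+a_0)\leq\ell$. So $|F\setminus B|=t+1\leq2\ell$. It remains to count the indices $a\notin F$ for which $B+a$ is served.

Take such an $a$, and let $D:=\Lambda(B+a)\setminus(B+a)$. Since $\Lambda(B)\subseteq F$, we have $\lambda_a(B)=0$, and hence $\Lambda(B)\setminus B\subseteq D$. As $B$ is not served, some $y\in D$ has $\lambda_y(B)<1$. By~\eqref{eq:sym},
\[
\lambda_a(B+y)=1-\lambda_y(B)>0.
\]
The closed set $F$ contains $B$ but not $a$, so it cannot contain $y$. Therefore $\lambda_y(B)=0$, and
\begin{align}
\lambda_a(B+y)=\lambda_y(B+a)=1.
\label{eq:edge}
\end{align}

Form the graph on $[m]\setminus B$ whose edges are the pairs satisfying~\eqref{eq:edge}, and let $v$ be the number of its non-isolated vertices. Add these vertices to $B$ one at a time, so that in each component every vertex but the first comes after one of its neighbors. At least $v/2$ of the steps increase $f$ by one, and none decreases it. Hence $v\leq2\ell$, and at most $4\ell$ indices $a$ make $B+a$ served.

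\end{document}
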